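# How Many Visits Does the Forward Intensity Model Need? Nearly Matching Bounds for Equally Spaced Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Ye and Tang (2026) estimate the functional coefficient of the log-linear forward intensity model at the root-$n$ rate, using continuously monitored covariates and follow-up beyond the prediction horizon. We study how far these two requirements can be relaxed. We assume that the model holds given the full history at every landmark time, with bounded coefficients and with bounded, nondegenerate covariates that are Lipschitz in mean. Suppose that covariates are recorded at visits $\Delta$ apart, with $\Delta$ below a fixed constant. For four or more covariates, we construct examples showing that the pointwise minimax squared error is at least of order $(1+\Delta\log n/\log\log\log n)/n$, even with exact event times and arbitrarily long follow-up. Conversely, the order $(1+\Delta\log n)/n$ is attainable at every fixed horizon, including horizons beyond the end of the study. Hence the visit frequency needed for the root-$n$ rate lies between $\log n/\log\log\log n$ and $\log n$. The upper bounds rest on a structural result: the assumptions force the coefficients to be analytic. If the model is assumed only given the current covariate value, at least order $\sqrt n$ visits are needed.

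**Keywords:** aliasing, forward intensity, landmark analysis, minimax lower bound, time-to-event analysis

## 1. Introduction

Dynamic prediction of an event time relies on covariates that change continuously but are recorded only at intervals. The log-linear forward intensity model of Duan et al. (2012) avoids specifying how they change. It states that the hazard $u$ time units after a landmark $t$, given the history up to $t$, equals $\exp\{\alpha(u)^\top Z(t)\}$. Wang et al. (2026) base their uncertainty quantification on a root-$n$ limit theorem for the function $\alpha$, obtained without smoothing.

That theorem uses the entire covariate path and requires subjects to be followed beyond the horizon of interest. For visits $\Delta$ apart, Wang et al. replace $\alpha$ by a step function on the visit grid, and their discrete-time theory assumes that this replacement is exact. A nonconstant smooth curve is at uniform distance of order $\Delta$ from such step functions. This route to uniform root-$n$ accuracy therefore requires order $\sqrt n$ visits per unit time.

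Related work has examined both the effect of intermittent measurement and the link between landmarks. Carrying covariates forward biases hazard regression (Jiang et al., 2020), and kernel weighting restores consistency at a slower rate (Cao et al., 2015). For functional data, Cai and Yuan (2011) find a polynomial threshold in the sampling frequency. Jewell and Nielsen (1993) observed that predictions at different landmarks must obey a consistency identity, which is known to restrict landmark models; see Sandqvist (2026) for a recent account. Bagkavos et al. (2025) use iterated expectations to estimate future hazards at the root-$n$ rate from a scalar Markov marker, and Maystre and Russo (2022) exploit temporal consistency in discrete time. We know of no earlier minimax analysis of the visit frequency in the forward intensity model.

Our main contribution is a lower bound. We construct processes with four covariates that satisfy the model exactly and meet all the conditions of Wang et al. For these processes, no fixed frequency of equally spaced visits permits the root-$n$ rate uniformly. The frequency must be at least of order $\log n/\log\log\log n$.

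We then show that this bound is nearly attained. Under the conditions of Section 2, order $\log n$ visits suffice, even if events are recorded only by visit interval and the study ends before the prediction horizon. With slightly more visits, an explicit estimator has the same influence function as the continuous-monitoring estimator at horizons covered by the follow-up.

Several ingredients are classical. Aliasing in sampled continuous-time models goes back to Phillips (1973) and Singer and Spilerman (1976). Turning consistency into a differential equation is standard for interest rate curves (Björk and Christensen, 1999). Lagged instruments are familiar from Hansen and Singleton (1982), and the rate $\log n/n$ from analytic density estimation (Golubev and Levit, 1996). What is new is that analyticity follows from the model, and that many aliased perturbations can be built without leaving it.

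Section 2 states the model and the analyticity theorem. Section 3 gives the estimator and the bounds, Section 4 describes the example, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2. The Forward Intensity Model

### 2.1 Forward Intensity and Conditions

Let $T$ be the event time and $C$ the random censoring time. Put $X=T\wedge C>0$ and $Y(t)=I\{X>t\}$. Let $\delta=1$ for an event and $\delta=2$ for censoring. We take $Y$ to be adapted, and the $p$-dimensional covariate process $Z$ to be predictable, with respect to the history $(\mathcal F_t)$. For coefficient functions $\theta=(\theta_1,\theta_2)=(\alpha,\beta)$, define

$$
\Lambda(u,z)=\int_0^u\{e^{\alpha(v)^\top z}+e^{\beta(v)^\top z}\}\,dv,\qquad f_r(u,z)=e^{\theta_r(u)^\top z-\Lambda(u,z)},\quad r=1,2 .
$$

Wang et al. assume log-linear forward intensities for $T$ and $C$, and conditional independence of the two at every landmark. These assumptions imply that, for every $t\ge0$,

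$$
P(X-t\in du,\ \delta=r\mid\mathcal F_t)=Y(t)f_r(u,Z(t))\,du,\qquad u>0. \tag{1}
$$

Let $\mathcal P_K$ be the class of laws satisfying (1) and the following conditions, where $|\cdot|$ is the Euclidean norm.

- **(C1)** The functions $\alpha,\beta$ are measurable, with $|\alpha(u)|,|\beta(u)|\le K$ for all $u\ge0$.
- **(C2)** $|Z(t)|\le K$ and $E|Z(t)-Z(s)|\le K|t-s|$ for all $s,t\ge 0$.
- **(C3)** The smallest eigenvalue of $\int_0^1E[Y(t)Z(t)Z(t)^\top]\,dt$ is at least $1/K$.

The study ends at a fixed time $L>1$, and the horizons of interest are $u\in[0,\tau]$. The conditions correspond to (A1) and (A2) of Wang et al., with (C2) the case $q=1$ of their increment condition. Their setting is $L=1+\tau$ after a choice of time unit. We impose no relation between $L$ and $\tau$.

Unless stated otherwise, the positive constants $c,M$ and those implied by $\lesssim$ depend only on $(K,p,L,\tau)$.

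### 2.2 A Hidden Regularity

Let $t\le t'$ and let $\xi$ be bounded and $\mathcal F_t$-measurable. For almost every $u\geq 0$,

$$
E[\xi Y(t)f_r(u+t'-t,Z(t))]=E[\xi Y(t')f_r(u,Z(t'))]=E[\xi Y(t'+u)e^{\theta_r(u)^\top Z(t')}]. \tag{2}
$$

Indeed, the first two expressions both give the density of $E[\xi;X\in\cdot\,,\delta=r]$ at $t'+u$. The last equality uses $E[Y(t'+u)\mid\mathcal F_{t'}]=Y(t')e^{-\Lambda(u,Z(t'))}$. Identity (2) is a form of the Jewell–Nielsen condition, and it has a strong consequence.

**Theorem 1** *For every law in $\mathcal P_K$, the function $\theta$ agrees almost everywhere with a real analytic function on $[0,\infty)$. There are $\rho,M>0$, depending only on $(K,p,L,\tau)$, such that this version of $\theta$ and all the functions $f_r(\cdot,z)$, $|z|\le K$, extend holomorphically to the complex $\rho$-neighborhood of $[0,\tau+L]$ and are bounded there by $M$.*

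No Markov property is assumed. From now on we use the analytic version, for which (2) holds at every $u\ge0$. One consequence is that, within $\mathcal P_K$, a piecewise constant coefficient must be constant.

## 3. Methodology

### 3.1 Data and Estimation

Visits occur at $t_j=j\Delta\le L$, $j=0,1,\dots$, for $n$ independent subjects. We consider two observation schemes.

- **Grouped data.** At each visit we record $Y(t_j)$, together with $Z(t_j)$ if $Y(t_j)=1$ and $\delta$ otherwise. This corresponds to Appendix C of Wang et al.
- **Timed data.** We also record $(X,\delta)$ exactly whenever $X\le L$.

Let $R_n^{\rm gr}(u)$ and $R_n^{\rm ti}(u)$ denote the minimax risk $\inf_{\hat\alpha}\sup_{\mathcal P_K}E|\hat\alpha-\alpha(u)|^2$ under the two schemes. Clearly $R_n^{\rm gr}\ge R_n^{\rm ti}$.

The paths of $Z$ may jump, so high-order quadrature cannot be justified path by path. However, for a fixed earlier instrument $\xi$, identity (2) and Theorem 1 show that the *expected* exposure is analytic in the landmark $t'$. Our estimator uses this fact.

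Let $\ell$ be a positive multiple of $\Delta$. A *rule of order $k$ and reach $\ell$* consists of a function $w$ of finite total variation $V(w)$ that vanishes outside $(-\ell,\ell]$, and numbers $d_i$, $|i|\Delta\le\ell$. We require $\int|w|\le3$, $\sum|d_i|\le7$, $\sum d_i=1$, and

$$
\int w(x)Q(x)\,dx=\sum_i d_iQ(i\Delta)\qquad\text{for all polynomials } Q \text{ of degree less than }k .
$$

Lemma 7 provides two such rules.

- The *kernel rule* has any reach, $d_0=1$, all other $d_i=0$, and $V(w)\le 6k/\ell$.
- The *grid rule* has reach $k\Delta$ and $w=(2\Delta)^{-1}I_{(-\Delta,\Delta]}$.

For $u\le L-1$, let $\tilde\theta_r(u)$ minimize $|U_n(\gamma)|$ over $|\gamma|\le K+1$, where

$$
U_n(\gamma)=\mathbb P_n\,\Delta\!\!\sum_{\ell\le t_j\le L-u-\ell}\!\! Z(t_j-\ell)\Big[I\{\delta=r\}\,w(X-u-t_j)-\sum_i d_iY(t_{j+i}+u)e^{\gamma^\top Z(t_{j+i})}\Big] \tag{3}
$$

and $\mathbb P_n$ is the empirical measure. This estimator can be computed from timed data. With the grid rule and $u$ a multiple of $\Delta$, it can be computed from grouped data.

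### 3.2 Lower Bounds

**Theorem 2** *Let $p\ge4$, and let $K$ exceed a constant depending only on $p$. There are $c,M,n_0>0$, depending only on $\tau$, such that for all $L>1$, $\Delta\le1/4$, $u\in[0,\tau]$ and $n\ge n_0$,*

$$
R_n^{\rm ti}(u)\ge\frac cn\Big(1+\frac{\Delta\log n}{\log\log\log n}\Big),\qquad
R_n^{\rm gr}(u)\ge\frac cn+c\exp\Big\{-\frac M\Delta\log\log\frac1\Delta\Big\}.
$$

The second term for grouped data comes from two laws with identical observations. Thus $\alpha(u)$ is not identified from grouped data at any such spacing. For timed data and fixed $\Delta$, the proof also exhibits a single law at which no regular root-$n$ estimator of $\alpha(u)$ exists.

### 3.3 Upper Bounds

**Theorem 3** *For every $(K,p,L,\tau)$ with $L>1$, there is $\Delta_0>0$ such that the following hold for $\Delta\le\Delta_0$ and $n\ge2$.*

*(a) For every $u\in[0,\tau]$, $\;R_n^{\rm ti}(u)\lesssim(1+\Delta\log n)/n$.*

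*(b) An estimator $\check\theta$ based on grouped data satisfies*

$$
\sup_{\mathcal P_K}E\sup_{0\le u\le\tau}|\check\theta(u)-\theta(u)|^2\lesssim n^{-1}+e^{-c/\Delta}.
$$

In the setting of Theorem 2, the minimax risk is therefore of order $1/n$ under either scheme when $1/\Delta\ge M\log n$. It is of larger order when $1/\Delta=o(\log n/\log\log\log n)$. For a fixed small $\Delta$, we have $R_n^{\rm ti}(u)=(\log n)^{1+o(1)}/n$. Theorem 3 allows $\tau>L$, so no subject needs to be followed to the prediction horizon.

For horizons covered by the follow-up, the first-order behavior under continuous monitoring is also recovered. The score and information of Wang et al. are

$$
\psi(u)=I\{\delta=1,\,u<X\le L\}Z(X-u)-\int_0^{L-u}Y(t+u)Z(t)e^{\alpha(u)^\top Z(t)}dt
$$

and $W(u)=W(u;\alpha(u))$, where

$$
W(u;\gamma)=\int_0^{L-u}E[Y(t+u)Z(t)Z(t)^\top e^{\gamma^\top Z(t)}]\,dt .
$$

**Theorem 4** *Suppose that $\Delta\log n\to0$. Let $\tilde\alpha=\tilde\theta_1$ be defined by (3) with the grid rule of order $\lceil\log n\rceil$. Then*

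$$
\sup_{\mathcal P_K}\ \sup_{0\le u\le L-1}E\big|\sqrt n\{\tilde\alpha(u)-\alpha(u)\}-W(u)^{-1}\sqrt n\,\mathbb P_n\psi(u)\big|\to0 .
$$

The same statement holds for $\beta$, with the two exit types interchanged.

### 3.4 Conditioning on the Current Value Only

Partly conditional models (Zheng and Heagerty, 2005) are often specified given the current covariate value alone. Let $\mathcal P_K^\circ$ consist of the laws with continuous $\theta$ that satisfy (C1)–(C3), and satisfy (1) with $\mathcal F_t$ replaced by $\sigma\{Y(t),Z(t)\}$. Here $Z$ is only required to be jointly measurable.

**Proposition 5** *Let $p\ge2$, let $K$ exceed a constant depending only on $p$, and let $\Delta\le1/4$. For every $n$ and $u\geq 0$, the minimax squared error for $\alpha(u)$ over $\mathcal P_K^\circ$ from timed data is at least $\Delta^2/4$.*

Under this weaker assumption, the root-$n$ rate requires at least order $\sqrt n$ visits. The logarithmic threshold depends on conditioning on the full history.

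## 4. An Example with Aliased Transitions

We now construct the laws used in Theorem 2. Put $m=\lceil2\pi/\Delta\rceil$ and $\omega=2\pi/(m\Delta)\in[1/2,1]$. For $(a,b)\in[1,2]^2$, define

$$
\Psi_a(\phi)=\int_0^\phi\{e^{a\cos x}-I_0(a)\}\,dx,\qquad G(\phi)\propto e^{-b\Psi_a(\phi)},\qquad q=\omega bI_0(a)\in[1/2,5].
$$

Here $I_s$ is the modified Bessel function, so $I_0(a)$ is the mean of $e^{a\cos x}$. The function $G$ is $2\pi$-periodic, and we normalize it to have mean one. Let $g$ be a real trigonometric polynomial with $|g|\le1/2$, and set

$$
\kappa(v)=\frac1{2\pi}\int_0^{2\pi}G(\phi+\omega v)g(\phi)\,d\phi,\qquad\bar\kappa(v)=\int_0^v\kappa(s)\,ds .
$$

Then $|\kappa|\le1/2$. Each subject follows a time-homogeneous Markov process, starting in a *waiting* state.

- A waiting subject enters the *cycling* state with phase in $d\phi$ at rate $\frac18G(\phi)\{1+g(\phi)\}\,d\phi/2\pi$. It has the event at rate $q-\{1+\kappa(0)\}/8$, so its total exit rate is $q$.
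- A cycling subject's phase advances at speed $\omega$. At phase $\phi$, it has the event at rate $\omega be^{a\cos\phi}$.

From phase $\phi$, the probability of surviving a further time $v$ is $e^{-qv}G(\phi+\omega v)/G(\phi)$. Integrating over the transition time, a waiting subject is alive and cycling $v$ units later with phase density

$$
\frac18e^{-qv}G(\phi)\int_0^v\{1+g(\phi-\omega s)\}\,ds \tag{4}
$$

with respect to $d\phi/2\pi$. The survival function and forward intensity from the waiting state are therefore

$$
S_g(v)=e^{-qv}\,\frac{8+v+\bar\kappa(v)}8,\qquad\lambda_g(v)=q-\frac{1+\kappa(v)}{8+v+\bar\kappa(v)}\in[1/4,5]. \tag{5}
$$

Code the waiting state as $Z=(1,0,0,0)^\top$ and phase $\phi$ as $Z=(0,1,\cos\phi,\sin\phi)^\top$. Take $Z$ left-continuous and freeze it after $T$. Let $C$ be an independent standard exponential variable. Then $T$ and $C$ are conditionally independent at every landmark, and (1) holds exactly with $\beta=0$ and

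$$
\alpha_g(u)=\big(\log\lambda_g(u),\ \log(\omega b),\ a\cos\omega u,\ -a\sin\omega u\big)^\top .
$$

Condition (C1) follows from (5). Condition (C2) holds because the jump rate and the rotation speed are bounded. Condition (C3) holds because the waiting probability and the density (4) are bounded below for $v\in[1/2,1]$. All these bounds are absolute. The times $T$ and $C$ have bounded densities and exponential tails, so the remaining conditions of Wang et al. also hold when $L>\tau$. For $p>4$, append independent time-constant random signs with zero coefficients.

The construction makes the exit rate of the waiting state equal to the mean hazard on the cycle. As a result, the integral in (4) carries no exponential weight. If all frequencies of $g$ are nonzero multiples of $m$, then

$$
\int_0^\Delta g(\phi-\omega s)\,ds=0\qquad\text{for every }\phi. \tag{6}
$$

Such a perturbation changes $\alpha$ but leaves the transition law between visits unchanged. Only the timing of exits between visits can reveal it.

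## 5. Discussion

Under (1) and (C1)–(C3), follow-up to the prediction horizon is unnecessary for the root-$n$ rate. Continuous monitoring can be replaced by logarithmically many equally spaced visits, but not by substantially fewer. We have not closed the remaining factor of $\log\log\log n$.

The lower bound concerns the coefficient function and uses the equal spacing of the visits. It does not rule out faster estimation of integrated survival probabilities, or faster estimation under irregular schedules.

The upper bounds require the model to hold exactly. Their tuning depends on $(K,p,L,\tau)$, and their constants may grow quickly with $\tau$. Theorem 1 and Proposition 5 together show that the full-history assumption is a strong one, which should be kept in mind when extrapolating.

## Appendix A. Technical Proofs

Let $\mathbb B$ be the Banach algebra of complex Lipschitz functions on $\mathcal Z=\{z\in\mathbb R^p:|z|\le K\}$. Its norm $\|\cdot\|$ is the supremum plus the Lipschitz constant. Write $f_r(u)=f_r(u,\cdot)\in\mathbb B$ and

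$$
\mu(\varphi)=\int_0^1E[Y(t)\varphi(Z(t))]\,dt .
$$

By (1), $X$ has a bounded density. Together with (C2), this gives

$$
E|Y(t)\varphi(Z(t))-Y(s)\varphi(Z(s))|\lesssim\|\varphi\|\,|t-s|. \tag{7}
$$

For $|\gamma|,|\gamma'|\le K$ and $u\le\tau+L+1$, we also have

$$
\big|\mu\big(z\{e^{\gamma^\top z}-e^{\gamma'^\top z}\}e^{-\Lambda(u,z)}\big)\big|\gtrsim|\gamma-\gamma'|. \tag{8}
$$

To see this, take the inner product with $\gamma-\gamma'$ and apply the mean value theorem and (C3).

### A.1 Proof of Theorem 1

*Step 1: a Lipschitz version.* For $0<h\le1$, define

$$
\mathcal G_h\varphi=\frac1h\int_0^1E\big[Z(t)\{Y(t+h)\varphi(Z(t+h))-Y(t)\varphi(Z(t))\}\big]dt .
$$

By (7), the linear maps $\mathcal G_h:\mathbb B\to\mathbb C^p$ are uniformly bounded. Put $\Gamma_r(u)=\mu(zf_r(u))$. Identity (2) with $\xi=Z(t)$ gives, for each $h$ and almost every $u$,

$$
\Gamma_r(u+h)-\Gamma_r(u)=h\,\mathcal G_hf_r(u). \tag{9}
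$$

The mollifications of $\Gamma_r$ are thus uniformly Lipschitz on bounded intervals. Hence $\Gamma_r$ agrees almost everywhere on $[0,\tau+L+1]$ with a Lipschitz function. By (8),

$$
|\theta_r(u)-\theta_r(v)|\lesssim|\Gamma_r(u)-\Gamma_r(v)|+|u-v| .
$$

So $\theta$ has a Lipschitz version. Passing to it does not change $\Lambda$, and (9) then holds everywhere by continuity.

*Step 2: a differential equation.* By the Banach–Alaoglu theorem, $\mathcal G_h$ has a weak-star cluster point $\mathcal G$ as $h\downarrow0$, with the same norm bound. Wherever $\theta$ is differentiable, so is $\Gamma_r$, and (9) gives $\Gamma_r'(u)=\mathcal Gf_r(u)$. Expanding the derivative yields

$$
\theta_r'=\mu(zz^\top f_r)^{-1}\Big[\mathcal Gf_r+\mu\big(z\{e^{\theta_1^\top z}+e^{\theta_2^\top z}\}f_r\big)\Big],\qquad
\Lambda'=e^{\theta_1^\top z}+e^{\theta_2^\top z},
$$

where $f_r=e^{\theta_r^\top z-\Lambda}$. This is an autonomous equation $x'=\Phi(x)$ for $x=(\theta_1,\theta_2,\Lambda)\in\mathbb C^{2p}\times\mathbb B$. It holds in integral form because $\theta$ is Lipschitz.

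*Step 3: complex time.* By (C3), the matrices $\mu(zz^\top f_r(u))$ are uniformly positive definite for $u\le\tau+L+1$. Therefore $\Phi$ is holomorphic, bounded and Lipschitz on a ball of fixed radius about each $x(u)$. Picard iteration gives a bounded holomorphic solution on a disc of fixed radius $\rho\le 1$ about each $u\in[0,\tau+L]$.

By uniqueness, this solution agrees with $x$ at the nonnegative real points of the disc. By the identity theorem, the local solutions agree on overlaps. The assertions about $\theta$ and $f_r=e^{\theta_r^\top z-\Lambda}$ follow. Since $\tau$ is arbitrary, $\theta$ is analytic on $[0,\infty)$. ■

### A.2 Proof of Theorem 2

We first bound the Fourier coefficients $\hat G(k)$ from below. Individual coefficients may vanish, so we average over $(a,b)$. Note that $|\hat G(k)|\le1$.

**Lemma 6** *There is an absolute constant $M_1$ such that, for all $k\ge1$,*

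$$
\int_1^2\!\!\int_1^2-\log|\hat G(k)|\,da\,db\le M_1k\log\log(k+16).
$$

**Proof** Let $H_k(a,b)$ be the $k$th Fourier coefficient of $e^{-b\Psi_a}$. It is entire in $(a,b)$ and bounded on $\{|a|,|b|\le5\}$ by a constant $M_0$ independent of $k$. Also $|\hat G(k)|=|H_k|/H_0\ge|H_k|/M_0$ on $[1,2]^2$.

We have

$$
\Psi_a(\phi)=\sum_{s\ge1}\frac{I_s(a)}{\mathrm i s}(e^{\mathrm i s\phi}-e^{-\mathrm i s\phi}),\qquad I_s(a)=\frac{(a/2)^s}{s!}+O(a^{s+2}).
$$

Every monomial $a^le^{\mathrm i s\phi}$ in this expansion has $l\ge|s|$. A product of such monomials can be $a^ke^{\mathrm i k\phi}$ only if every factor has $l=s$. Hence the coefficient of $a^kb^j$ in $H_k$ has modulus

$$
\frac{2^{-k}}{j!}\sum_{\substack{s_1+\dots+s_j=k\\ s_i\ge1}}\ \prod_{i=1}^j\frac1{s_i\,s_i!}.
$$

Take $d=\lceil\log(k+16)\rceil$ and $j=\lceil k/d\rceil$. Some term has all $s_i\le d$, and for it $\prod s_i\,s_i!\le d^k$. Moreover, $j!\le j^{j-1}\le k^{k/d}\le e^k$. The modulus is thus at least $(2ed)^{-k}$. By Cauchy's inequality, there is a point with $|a_0|=|b_0|=1$ at which

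$$
|H_k(a_0,b_0)|\ge(2ed)^{-k}. \tag{10}
$$

Next, let $F$ be holomorphic with $|F|\le1$ on $\{|\zeta|<5\}$, and let $|\zeta_0|\le1$. We claim that, for an absolute constant $M_2$,

$$
\int_1^2-\log|F(x)|\,dx\le-M_2\log|F(\zeta_0)|. \tag{11}
$$

We may assume $F(\zeta_0)\neq0$. By the Poisson–Jensen formula on $\{|\zeta|<4\}$, the function $-\log|F|$ is a nonnegative harmonic function plus a sum of Green functions. It suffices to check (11) for each term. Harnack's inequality on $\{|\zeta|<3\}$ handles the harmonic term and the Green functions with poles outside that disc. For a pole inside it, the integral over $[1,2]$ is bounded above, and the value at $\zeta_0$ is bounded below, by positive absolute constants. This proves (11).

Apply (11) to $H_k/M_0$, first in $b$ for each $a\in[1,2]$, and then in $a$ at $b=b_0$. The integral in the lemma is at most $-M_2^2\log|H_k(a_0,b_0)/M_0|$, and (10) completes the proof. ■

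**Proof of Theorem 2.** We compare the example for a perturbation $g$ with the example for $g=0$, at the same $(a,b)$. Constants here depend only on $\tau$.

We use Le Cam's two-point inequality. If two parameter values are at distance $s$ and the sample laws are at total variation distance $\mathrm{TV}$, then the minimax squared error is at least $s^2(1-\mathrm{TV})/4$. A chi-square divergence of at most $1/(4n)$ per subject ensures $\mathrm{TV}\le1/2$. By (5),

$$
|\alpha_g(u)-\alpha_0(u)|\gtrsim|(8+u)\kappa(u)-\bar\kappa(u)|. \tag{12}
$$

For timed data we reveal more information, namely $T$, $C$ and the states at all visits before $T$. Only the interval in which the subject leaves the waiting state contributes to the likelihood ratio. If the subject is next seen cycling, the ratio is that of the densities (4) at $v=\Delta$. If the event occurs $v$ units into that interval, the ratio is

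$$
\frac{S_g'(v)}{S_0'(v)}=1+\frac{q\bar\kappa(v)-\kappa(v)}{q(8+v)-1}. \tag{13}
$$

*Step 1: the term $1/n$.* Take $g\equiv\eta$, so that $\kappa\equiv\eta$. The likelihood ratio is $1+O(\eta)$ uniformly, and the right side of (12) is $8\eta$. Choosing $\eta$ to be a small multiple of $n^{-1/2}$ gives $R_n^{\rm ti}(u)\gtrsim1/n$.

*Step 2: many aliased frequencies.* Suppose that all frequencies of $g$ are nonzero multiples of $m$. By (6), the likelihood ratio is one for subjects who are seen cycling. A subject is waiting at $t_j$ with probability $e^{-qt_j}$, and $\sum_je^{-qt_j}\lesssim1/\Delta$. Since $\int_0^\Delta\bar\kappa^2\le\Delta^2\int_0^\Delta\kappa^2$, formula (13) bounds the divergence per subject by

$$
\chi^2\lesssim\frac1\Delta\int_0^\Delta\kappa(v)^2\,dv. \tag{14}
$$

Let $J=\lfloor c_1\log n/(m\log\log\log n)\rfloor$, and suppose $J\ge1$. Summing Lemma 6 over $k=m,2m,\dots,Jm$, we find $(a,b)\in[1,2]^2$ such that

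$$
\frac1J\sum_{j=1}^J-\log|\hat G(jm)|\le M_1Jm\log\log(Jm+16).
$$

For small $c_1$ and $n\ge n_0$, the right side is at most $\frac18\log n$. By Markov's inequality, there is a set $\mathcal J\subset\{1,\dots,J\}$ of size $N\ge J/2$ on which $|\hat G(jm)|\ge n^{-1/4}$.

A sinusoid in $g$ of frequency $jm$ produces a sinusoid in $\kappa$ of frequency $2\pi j/\Delta$, with amplitude multiplied by $|\hat G(jm)|$ and with a fixed phase shift. We can therefore choose $g$ so that

$$
\kappa(v)=\eta\sum_{j\in\mathcal J}\cos\{2\pi j(v-u)/\Delta\},\qquad\eta=\frac{c_2}{\sqrt{nN}}. \tag{15}
$$

For small $c_2$, we have $|g|\le\eta Nn^{1/4}\le1/2$, and (14) gives $\chi^2\le1/(4n)$. Also $\kappa(u)=\eta N$ and $|\bar\kappa(u)|\le\eta N$. By (12), $R_n^{\rm ti}(u)\gtrsim N/n$.

Combining this with Step 1 gives $R_n^{\rm ti}(u)\gtrsim(1+J)/n$ whether or not $J\ge1$. Since $m\le7/\Delta$, the first bound follows.

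*Step 3: grouped data.* For $j\in\{1,2\}$, put $\phi_j=\arctan\{(q+1)\Delta/(2\pi j)\}\in(0,1/4)$. For every $x$ we have $\max(|\cos x|,|\cos2x|)\ge1/2$. Hence one of the two values of $j$ satisfies $|\cos(2\pi ju/\Delta+\phi_j)|\ge1/4$. For this $j$, choose $g$ of amplitude $1/2$ so that

$$
\kappa(v)=\eta\cos(2\pi jv/\Delta+\phi_j),\qquad\eta=|\hat G(jm)|/2 .
$$

By Lemma 6, we may choose $(a,b)$ with $\eta\ge\exp\{-M\Delta^{-1}\log\log(1/\Delta)\}$. Since $|\bar\kappa|\le\eta\Delta/\pi$, the right side of (12) is at least $\eta$.

Consider a subject who is waiting at a visit. By (6), the probability of being at risk at the next visit in any given set of states does not depend on $g$. The probability of exiting by censoring in between is $\int_0^\Delta e^{-v}S_g(v)\,dv$. As $\bar\kappa(0)=\bar\kappa(\Delta)=0$, this differs from its value at $g=0$ by

$$
\frac18\int_0^\Delta e^{-(q+1)v}\bar\kappa(v)\,dv=\frac1{8(q+1)}\int_0^\Delta e^{-(q+1)v}\kappa(v)\,dv=0 .
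$$

The last equality holds because the integrand is a multiple of the derivative of $e^{-(q+1)v}\sin(2\pi jv/\Delta)$. The remaining probability, that of exiting by an event, is then also unchanged. So the grouped data have the same law under $g$ and $0$, and $R_n^{\rm gr}(u)\gtrsim\eta^2$. Together with Step 1, this proves the second bound. ■

To verify the remark on regular estimators, use Lemma 6 to fix $(a,b)$ with every $\hat G(jm)\ne0$. For any $N$, take $\mathcal J=\{1,\dots,N\}$ in (15) and regard $\eta$ as a parameter near zero. The likelihood ratio is linear in $\eta$ with a bounded score. The Fisher information at zero is $O(N)$, while the derivative of the target is at least of order $N$. The information bounds at the single law $g=0$ are thus unbounded, and the convolution theorem (van der Vaart, 1998, Theorem 8.8) excludes a regular root-$n$ estimator.

### A.3 Proof of Theorem 3

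We begin with three lemmas.

**Lemma 7** *The kernel rule and the grid rule of Section 3.1 exist for every order $k\ge1$.*

**Proof** Let $\mathcal V=2\mathcal K_{2k}-\mathcal K_k$ be the de la Vallée Poussin kernel, where $\mathcal K_k$ is the Fejér kernel with Fourier coefficients $(1-|j|/k)_+$. It reproduces trigonometric polynomials of degree at most $k$, and $(2\pi)^{-1}\int|\mathcal V|\le3$. Bernstein's inequality in $L^1$ gives $(2\pi)^{-1}\int|\mathcal V'|\le6k$. On $[-1,1]$, put

$$
w_k(x)=\{\mathcal V(\arcsin x)-\mathcal V(\pi-\arcsin x)\}/2\pi,
$$

and put $w_k=0$ elsewhere. Then $w_k(\pm1)=0$, $\int|w_k|\le3$ and $V(w_k)\le6k$. Applying the reproducing property to $Q(\sin\phi)\cos\phi$ at $\phi=0$ gives $\int w_kQ=Q(0)$ for $\deg Q<k$. The kernel rule is $w(x)=w_k(x/\ell)/\ell$.

For $\deg Q\le2k+1$, Stirling's interpolation formula reads

$$
\frac{Q(x)+Q(-x)}2=Q(0)+\sum_{s=1}^k\frac{\prod_{i=0}^{s-1}(x^2-i^2)}{(2s)!}\sum_{i=-s}^s(-1)^{s-i}\binom{2s}{s+i}Q(i).
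$$

Averaging over $x\in[-1,1]$ gives $\frac12\int_{-1}^1Q=\sum_{|i|\le k}d_iQ(i)$, with

$$
\sum|d_i|\le1+\sum_{s\ge1}\frac{4^s\{(s-1)!\}^2}{(2s)!}\le1+2\sum_{s\ge1}s^{-3/2}<7 .
$$

Rescaling by $\Delta$ gives the grid rule. ■

Suppose that $F$ is holomorphic and bounded by a constant on $\{|x|<\rho/2\}$, and that $\ell\le\rho/4$. Subtracting its Taylor polynomial shows that any rule of order $k$ and reach $\ell$ satisfies

$$
\Big|\int wF-\sum_id_iF(i\Delta)\Big|\lesssim2^{-k}. \tag{16}
$$

**Lemma 8** *Let $\xi$ be a random $\mathbb R^p$-valued measure on $\mathcal Z$ with total variation at most one. Let $\mathcal H$ be the entire functions bounded by one on $\{z\in\mathbb C^p:\max_i|z_i|\le2K\}$. For $n$ independent copies of $\xi$,*

$$
E\sup_{\varphi\in\mathcal H}|(\mathbb P_n-P)\xi(\varphi)|^2\le4^p/n .
$$

**Proof** The Taylor coefficient of a monomial of degree $s$ is at most $(2K)^{-s}$. The empirical error for that monomial has $L^2$ norm at most $K^s/\sqrt n$. Sum over all monomials and apply Minkowski's inequality. ■

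**Lemma 9** *There is $\ell_0>0$ such that, for every rule of order $k$ and reach $\ell\le\ell_0$, every $u\le L-1$ and every law in $\mathcal P_K$,*

$$
E|\tilde\theta_r(u)-\theta_r(u)|^2\lesssim\{1+\Delta V(w)\}/n+4^{-k}.
$$

**Proof** Write $U=EU_n$ and $\gamma_0=\theta_r(u)$. For a fixed $j$, put

$$
F(x)=E[Z(t_j-\ell)Y(t_j-\ell)f_r(u+\ell+x,Z(t_j-\ell))].
$$

By (1) and (2), the $j$th summand of (3) at $\gamma_0$ has mean $\int wF-\sum d_iF(i\Delta)$. Take $\ell_0\le\rho/4$. Then Theorem 1 and (16) give $|U(\gamma_0)|\lesssim2^{-k}$.

For one subject, the event part of (3) is bounded by $K\Sigma$, where $\Sigma=\Delta\sum_j|w(X-u-t_j)|$. We have $\Sigma\le3+\Delta V(w)$, and $E\Sigma\lesssim1$ because $X$ has a bounded density. Hence $E\Sigma^2\lesssim1+\Delta V(w)$. Lemma 8 applies to the exposure part, so

$$
E\sup_{|\gamma|\le K+1}|U_n(\gamma)-U(\gamma)|^2\lesssim\{1+\Delta V(w)\}/n .
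$$

By (C2), the bounded density of $X$ and the conditions on $d_i$, we have $-\partial U/\partial\gamma=W(u;\gamma)+O(\ell)$ uniformly. The matrix $W(u;\gamma)$ is uniformly positive definite by (C3), since $L-u\ge1$ and $E[Y(t+u)\mid\mathcal F_t]\gtrsim Y(t)$. For small $\ell_0$, it follows that $|U(\gamma)-U(\gamma_0)|\gtrsim|\gamma-\gamma_0|$. The minimizing property now gives

$$
|\tilde\theta_r(u)-\gamma_0|\lesssim|U(\gamma_0)|+\sup_\gamma|U_n(\gamma)-U(\gamma)|,
$$

which proves the lemma. ■

**Proof of Theorem 3.** Take $\ell_0\le(L-1)/3$, to be reduced once more below. Put $\Delta_0=\ell_0/2$ and choose a multiple $\ell\in[\ell_0/2,\ell_0]$ of $\Delta$. For multiples $h\in[0,3\ell]$ of $\Delta$, define

$$
\hat\nu_h\varphi=\mathbb P_n\,\Delta\sum_{0\le t_j<1}Z(t_j)Y(t_j+h)\varphi(Z(t_j+h)),\qquad\nu_h=E\hat\nu_h .
$$

The functionals $\hat\nu_h$ can be computed from grouped data. With $F_r(v)=\nu_0f_r(v)$, identity (2) gives

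$$
\nu_hf_r(v)=F_r(v+h). \tag{17}
$$

Let $\Theta$ be the compact set of functions $\vartheta=(\vartheta_1,\vartheta_2)$ on $[0,\tau+L]$ with $|\vartheta_r|\le K$ and with the Lipschitz bound supplied by Theorem 1. It contains the true $\theta$. Write $f_r^\vartheta$ for the corresponding densities, and put $\epsilon(v)=|\vartheta(v)-\theta(v)|$ and $\bar\epsilon(v)=\int_0^v\epsilon$. The functions $f_r^\vartheta(v)$ lie in a fixed multiple of $\mathcal H$, and

$$
f_r^\vartheta(v)-f_r(v)=\{e^{\vartheta_r(v)^\top z}-e^{\theta_r(v)^\top z}\}e^{-\Lambda(v,z)}+O(\bar\epsilon(v))\quad\text{in }\mathbb B. \tag{18}
$$

The first term on the right has norm $O(\epsilon(v))$.

Let $A=\sum_hc_h\nu_h$, where $\sum c_h=1$ and $\sum|c_h|\le7$. By (7) and (C2), $|A\varphi-\mu(z\varphi)|\lesssim\ell\|\varphi\|$, with a constant independent of $\ell$. For sufficiently small $\ell_0$, (8) and (18) therefore give

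$$
\epsilon(v)\lesssim\max_r|A\{f_r^\vartheta(v)-f_r(v)\}|+\bar\epsilon(v). \tag{19}
$$

Now $\ell_0$ is fixed, and $1/\ell$ is bounded by a constant.

*Part (a).* Compute $\tilde\theta$ on $[0,\ell]$ with the kernel rule of order $\lceil\log n\rceil$. By Lemma 9, its pointwise squared risk is $\lesssim(1+\Delta\log n)/n$. Write $u=u_0+N\ell$ with $u_0\in[0,\ell)$ and $N$ an integer. Let $\check\theta$ minimize over $\Theta$ the criterion

$$
|\vartheta(u_0)-\tilde\theta(u_0)|+\int_0^\ell|\vartheta-\tilde\theta|+\max_r\sup_{v\le\tau}|\hat\nu_0f_r^\vartheta(v+\ell)-\hat\nu_\ell f_r^\vartheta(v)| .
$$

Let $e_n$ be the largest change in the last residual, over $\vartheta$, $r$ and $v$, when $\hat\nu$ is replaced by $\nu$. Lemma 8 gives $Ee_n^2\lesssim1/n$. By (17), the criterion at $\theta$ is at most

$$
\zeta=|\theta(u_0)-\tilde\theta(u_0)|+\int_0^\ell|\theta-\tilde\theta|+e_n,\qquad\text{and}\qquad E\zeta^2\lesssim(1+\Delta\log n)/n .
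$$

For $\vartheta=\check\theta$, it follows that $\epsilon(u_0)+\bar\epsilon(\ell)\le2\zeta$, and that the population residual is at most $2\zeta$. Using (17), (18) and (19) with $A=\nu_0$, we obtain

$$
\epsilon(v+\ell)\lesssim\epsilon(v)+\bar\epsilon(v+\ell)+\zeta,\qquad0\le v\le\tau. \tag{20}
$$

Integrating (20) and applying Gronwall's inequality gives $\bar\epsilon(v+\ell)\lesssim\bar\epsilon(v)+\zeta$. A bounded number of iterations yields $\bar\epsilon(\tau+\ell)\lesssim\zeta$. Iterating (20) from $u_0$ then gives $\epsilon(u)\lesssim\zeta$, which proves (a).

*Part (b).* Use the grid rule of order $k=\ell/\Delta$, and compute $\tilde\theta(0)$ from grouped data. Define

$$
A=\frac1k\sum_{j=k+1}^{2k}\sum_{|i|\le k}d_i\nu_{(j+i)\Delta},\qquad B=\frac{\nu_{2\ell+\Delta}+\nu_{2\ell}-\nu_{\ell+\Delta}-\nu_\ell}{2\ell}.
$$

By Theorem 1 and Cauchy's inequality, (16) applies to $x\mapsto F_r'(v+j\Delta+x)$. It gives

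$$
\sum_id_iF_r'(v+(j+i)\Delta)=\frac{F_r(v+(j+1)\Delta)-F_r(v+(j-1)\Delta)}{2\Delta}+O(2^{-k}).
$$

Averaging over $j$ makes the right side telescope. By (17), the result is $\frac d{dv}Af_r(v)=Bf_r(v)+O(2^{-k})$. Hence the residual

$$
D_r(\vartheta,v)=Af_r^\vartheta(v)-Af_r^\vartheta(0)-\int_0^vBf_r^\vartheta(s)\,ds
$$

is $O(2^{-k})$ at $\vartheta=\theta$, uniformly for $v\le\tau$.

Let $\hat D_r$ be its empirical version, and let $e_n=\sup|\hat D_r-D_r|$ over $\vartheta$, $r$ and $v$. Lemma 8 gives $Ee_n^2\lesssim1/n$. Let $\check\theta$ minimize

$$
|\vartheta(0)-\tilde\theta(0)|+\max_r\sup_{v\le\tau}|\hat D_r(\vartheta,v)|
$$

over $\Theta$, and put $\zeta=|\tilde\theta(0)-\theta(0)|+e_n+2^{-k}$. Comparing the criterion at $\check\theta$ and at $\theta$ gives $\epsilon(0)\lesssim\zeta$ and $|D_r(\check\theta,v)-D_r(\theta,v)|\lesssim\zeta$.

By (18) and (19), $\epsilon(v)\lesssim\zeta+\bar\epsilon(v)$ for $v\le\tau$. Gronwall's inequality gives $\sup_{v\le\tau}\epsilon(v)\lesssim\zeta$. Finally, $\Delta V(w)=1$ for the grid rule, so Lemma 9 gives $E\zeta^2\lesssim n^{-1}+4^{-k}$. Since $k\ge\ell_0/(2\Delta)$, this proves (b). ■

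### A.4 Proof of Theorem 4

Here $\ell=k\Delta\to0$ and $n4^{-k}\to0$. All bounds below are uniform in the law and in $u$. For bounded predictable $H$ vanishing outside $(0,L]$,

$$
E[I\{\delta=1\}H(X-u)]=\int_0^LE[H(t)Y(t)f_1(u,Z(t))]\,dt. \tag{21}
$$

For $H=\xi I_{(s,s']}$ with $\xi$ bounded and $\mathcal F_s$-measurable, this follows from (1) and (2). The general case follows by a monotone class argument. In particular, $E\psi(u)=0$.

Write $U_n(\alpha(u))=\mathbb P_n\tilde\psi$. The event part of $\tilde\psi$ is $I\{\delta=1\}\tilde Z(X-u)$, where

$$
\tilde Z(t)=\frac12\sum_{\ell\le t_j\le L-u-\ell}Z(t_j-\ell)I\{t_{j-1}<t\le t_{j+1}\}.
$$

This process is predictable and vanishes outside $(0,L-u]$. By (C2), $\int_0^{L-u}E|\tilde Z(t)-Z(t)|\,dt\lesssim\ell$. So (21) shows that the event parts of $\tilde\psi$ and $\psi(u)$ differ by $O(\ell)$ in $L^1$. The same holds for the exposure parts, by (C2) and the bounded density of $X$. Both scores are bounded, and $|E\tilde\psi|\lesssim2^{-k}$. Therefore

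$$
nE|U_n(\alpha(u))-\mathbb P_n\psi(u)|^2\lesssim\ell+n4^{-k}\to0. \tag{22}
$$

The Jacobian of $U_n$ at $\alpha(u)$ is $-W(u)+o_P(1)$, and its second derivatives are bounded. Hence, whenever $\gamma-\alpha(u)=O_P(n^{-1/2})$,

$$
U_n(\gamma)=U_n(\alpha(u))-W(u)\{\gamma-\alpha(u)\}+o_P(n^{-1/2}). \tag{23}
$$

The point $\gamma^*=\alpha(u)+W(u)^{-1}U_n(\alpha(u))$ is feasible with probability tending to one, and (23) gives $U_n(\gamma^*)=o_P(n^{-1/2})$. Thus $U_n(\tilde\alpha(u))=o_P(n^{-1/2})$ as well.

By Lemma 9, (23) applies at $\tilde\alpha(u)$. Together with (22), it shows that the remainder in the theorem tends to zero in probability. Its second moment is uniformly bounded, so it also tends to zero in mean. ■

### A.5 Proof of Proposition 5

Let $T$ and $C$ be standard exponential and let $\xi$ be uniform on $[0,1]$, all independent. Let $g$ be $\Delta$-periodic on $\mathbb R$. It vanishes except for triangular spikes of height $\Delta$ and width $\varepsilon<\Delta$, centered at the points $u+\Delta\mathbb Z$. Put $Z(t)=(1,0)^\top$ if $\xi\le\frac12+g(T-t)$, and $Z(t)=(0,1)^\top$ otherwise. For $p>2$, append independent random signs.

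Given $X>t$ and $Z(t)$, the variable $T-t$ has density proportional to $e^{-v}\{\frac12\pm g(v)\}$, and $C-t$ is an independent standard exponential variable. So the current-value model holds with $\beta=0$, and the first two coordinates of $\alpha(v)$ are

$$
\log\frac{\frac12\pm g(v)}{\int_0^\infty e^{-x}\{\frac12\pm g(v+x)\}\,dx}.
$$

They are continuous and uniformly bounded. Each state has conditional probability at least $1/4$, which gives (C3). Condition (C2) follows from

$$
E|Z(t)-Z(s)|=\sqrt2\,E|g(T-t)-g(T-s)|,\qquad\sup_xE|g'(T-x)|\le\frac{2\Delta}{1-e^{-\Delta}}\le3 .
$$

Compare this law with the one for $g=0$, which has $\alpha=0$, using the same $(T,C,\xi)$. Since $g(T-t_j)=g(T)$, the two samples coincide unless some subject has $g(T)\ne0$. For fixed $n$, this has probability tending to zero as $\varepsilon\downarrow0$. Meanwhile, the first coordinate of $\alpha(u)$ tends to $\log(1+2\Delta)\ge\Delta$. The two-point inequality completes the proof. ■
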